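# Finite-sample validity of objective Bayesian limits for the generalized exponential distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for the generalized exponential distribution, posterior quantiles under the independence Jeffreys prior are upper confidence limits in the strict frequentist sense. This holds for both parameters, at every level, every parameter value and every sample size $n\ge2$, and it extends to a class of exponentiated distributions. An explicit tilt of the posterior gives valid lower limits, and hence two-sided intervals, for $n\ge3$. For $n\ge15$, these limits over-cover by at most $\sqrt{2/n}$, uniformly in the parameters. We also show that raising the shape exponent of the prior above one reduces the worst-case coverage of the upper limits to zero.

## 1 Introduction

The generalized exponential (GE) distribution with shape $\alpha>0$ and rate $\lambda>0$ has distribution function and density
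$$
F(x;\alpha,\lambda)=(1-e^{-\lambda x})^\alpha,\qquad f(x;\alpha,\lambda)=\alpha\lambda(1-e^{-\lambda x})^{\alpha-1}e^{-\lambda x},\qquad x>0. \tag{1}
$$

Gupta and Kundu (1999) proposed (1) as a lifetime model. Bayesian treatments include Raqab and Madi (2005), with informative priors, and Moala et al. (2012), who compared noninformative priors through simulated coverage probabilities. Li, Ye and Wang (2023) considered the priors
$$
\pi_{a,b}(\alpha,\lambda)=\alpha^{-a}\lambda^{-b},\qquad a\ge1,\quad b\le1. \tag{2}
$$
They established posterior propriety and gave an exact sampler. On the basis of simulations, they recommended the independence Jeffreys prior $\pi_{1,1}$, especially for small samples. Propriety does not say whether the resulting probability statements can be trusted in such samples.

The theory of probability matching addresses this question mainly through expansions at a fixed parameter value (Welch and Peers, 1963; Datta and Mukerjee, 2004). Exact results typically rest on a transitive group or on special pivots for a sufficient statistic (Fraser, 1961; Marchand and Strawderman, 2006; Berger and Sun, 2008). In model (1), rescaling is not transitive on the parameters and there is no low-dimensional sufficient statistic. Outside the Bayesian approach, the methods of Wang et al. (2010, 2017) give exact intervals for $\lambda$ from a specially constructed pivot, and generalized intervals for $\alpha$ whose coverage is assessed by simulation. We know of no finite-sample coverage theorem for a GE posterior with both parameters unknown.

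This paper proves such a theorem. We express the coverage error as an average of differences between the posterior and a reweighted posterior, and show that the weight is monotone in $\lambda$. The weight is a Jacobian. Reweighting by a Jacobian is an idea from conditional Monte Carlo and fiducial inference (Lindqvist and Taraldsen, 2005; Taraldsen and Lindqvist, 2015; Hannig et al., 2016). The new step is to control this Jacobian when the statistic is itself a posterior probability.

Section 2 treats upper limits. Section 3 gives lower limits and a uniform bound on the coverage error. Section 4 compares the priors (2), and Section 5 verifies our assumption for several lifetime models. Section 6 concludes, and the proofs of the theorems are in the Appendix.

## 2 Bayesian upper limits

Let $X_1,\dots,X_n$ be a sample from $F_0(\lambda x)^\alpha$, where $F_0$ is a known distribution function on $(0,\infty)$ with a positive, twice continuously differentiable density. For $y\in\mathbb R$, put
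$$
K(y)=-\ln F_0(e^y),\qquad \phi=-K',\qquad g=-\phi'/\phi .
$$

**Condition (C).** *We have $g>0$ and $g'>0$, and both $g$ and $1/g$ are convex.*

Section 5 shows that the GE distribution satisfies (C). Let $T(\lambda)=-\sum_i\ln F_0(\lambda X_i)$. Under the prior $1/(\alpha\lambda)$, the posterior $\Pi$ is given by
$$
\alpha\mid\lambda,\mathbf X\sim\text{Gamma}\big(n,\ \text{rate }T(\lambda)\big),\qquad
\pi(\lambda\mid\mathbf X)\propto\frac{\prod_i\phi(\ln(\lambda X_i))}{\lambda\,T(\lambda)^n}. \tag{3}
$$
Throughout, $\theta$ stands for either $\alpha$ or $\lambda$, and $\hat\theta_\gamma$ is the $\gamma$-quantile of its marginal posterior.

**Theorem 2.1.** *Assume (C) and $n\ge2$. Then $\Pi$ is almost surely proper, and for all $\alpha,\lambda>0$ and $0<\gamma<1$,*
$$
P_{\alpha,\lambda}(\alpha\le\hat\alpha_\gamma)\ge\gamma,\qquad P_{\alpha,\lambda}(\lambda\le\hat\lambda_\gamma)\ge\gamma .
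$$
*The second inequality also holds conditionally on $T(\lambda)$. At each parameter value, both inequalities are strict for almost every $\gamma$.*

In particular, $\Pi(\alpha\ge\alpha_0\mid\mathbf X)$ is a valid p-value for the hypothesis $\alpha\ge\alpha_0$ with $\lambda$ unknown. For the GE distribution and $\alpha_0=1$, this is the hypothesis of a nondecreasing hazard rate.

## 3 A tilted posterior for lower limits

The strict inequalities in Theorem 2.1 show that lower limits from $\Pi$ under-cover. For the GE distribution this can be repaired explicitly. Let $\Pi^*$ be obtained from (3) by multiplying the density of $\lambda$ by
$$
w(\lambda)=\exp\left[-\int_1^\lambda\min\left\{1,\frac{n}{T(v)}\right\}\frac{dv}{v}\right] \tag{4}
$$
and keeping the conditional law of $\alpha$. Denote its quantiles by $\hat\theta^*_\gamma$.

The weight depends on the data through $n/T(v)$, the maximum likelihood estimate of $\alpha$ at $\lambda=v$. Data-dependent priors have been used for asymptotic matching, for example by Sweeting (2005). One can compute $\Pi^*$ by quadrature, or by attaching the weights (4) to draws from the sampler of Li et al. (2023).

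**Theorem 3.1.** *For the GE distribution with $n\ge3$, $\Pi^*$ is almost surely proper, and for all $\alpha,\lambda>0$ and $0<\gamma<1$,*
$$
P_{\alpha,\lambda}(\theta\le\hat\theta^*_\gamma)\le\gamma .
$$
*For $\theta=\lambda$ this also holds conditionally on $T(\lambda)$. Consequently, $[\hat\theta^*_{\delta/2},\hat\theta_{1-\delta/2}]$ covers $\theta$ with probability at least $1-\delta$.*

The conditional statements also give joint regions. If $I$ has probability $1-\delta'$ under the Gamma$(n,1)$ law, then
$$
\{(\alpha,\lambda):\ \hat\lambda^*_{\delta/2}\le\lambda\le\hat\lambda_{1-\delta/2},\ \alpha T(\lambda)\in I\}
$$
has coverage at least $(1-\delta)(1-\delta')$. The next theorem bounds how conservative the limits can be.

**Theorem 3.2.** *For the GE distribution with $n\ge15$, every sample of distinct values satisfies $\sup_A|\Pi(A)-\Pi^*(A)|\le\sqrt{2/n}$. Moreover, for all $\alpha,\lambda$ and $\gamma$,*
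$$
\gamma-\sqrt{2/n}\ \le\ P_{\alpha,\lambda}(\theta\le\hat\theta^*_\gamma)\ \le\ \gamma\ \le\ P_{\alpha,\lambda}(\theta\le\hat\theta_\gamma)\ \le\ \gamma+\sqrt{2/n}.
$$

It follows that the ordinary equal-tailed interval from $\Pi$ has coverage within $\sqrt{2/n}$ of its nominal level on the whole parameter space. This includes the regime $\alpha\to0$, where the model approaches a nonregular endpoint problem.

## 4 Comparison of vague priors

The coverage guarantee singles out one member of the family (2).

**Theorem 4.1.** *Consider the GE distribution under $\pi_{a,b}$ with $a\ge1$, $b\le1$ and $n>a$. Use the posterior $\gamma$-quantile as an upper limit for $\theta$, where $0<\gamma<1$.*

1. *If $a=b=1$, the infimum of its coverage is exactly $\gamma$, and is approached as $\alpha\to0$.*
2. *If $a=1$ and $b<1$, the limit is never smaller than $\hat\theta_\gamma$.*
3. *If $a>1$, its coverage tends to $0$ as $\alpha\to\infty$.*

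Thus the upper limits are valid if and only if $a=1$, and the independence Jeffreys prior gives the smallest valid limits in the family.

## 5 Applications to lifetime distributions

Write $x=e^y$. Primes continue to denote derivatives in $y$.

For the GE distribution, direct calculation gives
$$
\phi=\frac{x}{e^x-1}<1,\qquad g=x+\phi-1=\frac x2+\frac x2\coth\frac x2-1>0,
$$
$$
g'=(1-\phi)(1+g),\qquad \xi:=\phi(1+g)=\frac{(x/2)^2}{\sinh^2(x/2)}\le1. \tag{5}
$$
Hence $g'$ is positive and increasing. Also $g'=g+1-\xi\ge g$, so $x/g$ is nonincreasing. Therefore $-(1/g)'=(x/g-1)(1+1/g)$ is a product of positive nonincreasing functions, and (C) holds.

All four theorems carry over to models that become GE after a known monotone transformation. These include the Kumaraswamy ($-\ln X$), generalized Rayleigh ($X^2$), generalized inverted exponential ($1/X$) and exponentiated Pareto ($\ln(1+X)$) distributions.

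For the exponentiated half-logistic distribution, $F_0(x)=\tanh(x/2)$. Here $\phi=x/\sinh x$ and $g=x\coth x-1>0$, and $g'=g+1-\phi^2$ is positive and increasing. Further,
$$
-(1/g)'=1/g+(1-\phi^2)/g^2 .
$$
Both $1-\phi^2$ and $g^2$ vanish at $-\infty$, and the ratio of their derivatives is the decreasing function $\phi^2/g'$. Their ratio therefore decreases, so Theorem 2.1 applies.

## 6 Concluding remarks

Upper limits under the independence Jeffreys prior need no large-sample justification for the GE distribution. They are confidence limits from $n=2$ onward. The tilt (4) supplies valid lower limits, and the excess coverage of both is uniformly $O(n^{-1/2})$. The results concern complete samples and the two model parameters. We make no claim for censored data, and we have not optimized the constant in Theorem 3.2.

## 7 Appendix

Let $\mathcal Y=\{y\in\mathbb R^n:y_1<\dots<y_n\}$ be the space of ordered log samples, with spacings $d_k=y_{k+1}-y_k$. The vector $y+t$ has $t$ added to every coordinate. A subscript $i$ on a function of one variable denotes evaluation at the $i$th coordinate. Define
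$$
M=K/\phi,\qquad r=-M'=1-gM,\qquad h=g'/g^2,
$$
$$
S=\sum K_i,\quad \Phi=\sum\phi_i,\quad G=\sum g_i,\quad B=\sum\phi_ig_i,\quad m=S^{-n}\prod\phi_i .
$$

The index $\varepsilon=0$ refers to $\Pi$, under (C) with $n\ge2$. The index $\varepsilon=1$ refers to $\Pi^*$, for the GE distribution with $n\ge3$. We regard $w$ as a function of $t=\ln\lambda$. The posterior density of $t$ is then proportional to $m(y+t)w(t)^\varepsilon$, where
$$
(\ln w)'(t)=-\kappa(S(y+t)),\qquad \kappa(s)=\min(1,n/s),\qquad w(0)=1 .
$$
We prove seven lemmas and then the theorems.

**Lemma A1.** *Under (C), $M$ is strictly decreasing and strictly convex, and*
$$
0<r<1,\qquad \frac1{g(1+h)}<M<\frac1g .
$$
*Also $M$ and $h$ tend to $0$ at $+\infty$, and $M(y)\ge r(0)|y|$ for $y\le0$.*

*Proof.* The function $g$ grows at least linearly at $+\infty$. The function $h=-(1/g)'$ is positive, nonincreasing and integrable there, so it tends to $0$. Since $(\phi/g-K)'=-\phi h$,
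$$
0<\phi/g-K=\int_y^\infty\phi h<hK .
$$
Multiplying by $g/\phi$ gives $0<r<ghM$. This yields the bounds on $M$, and also $M''=g'M-gr>0$. The last claim follows from the tangent line at $0$. ∎

**Lemma A2.** *For the GE distribution, let $\eta=\phi^2/K$. Then $\eta\le\xi\le1$ and $\eta\le4/5$. Moreover $r=\rho(M)$, where $\rho$ is concave on $(0,\infty)$ and $0<\rho(v)\le\min(1,v)$.*

*Proof.* Put $q=e^{-x}$. From $K\ge q=\phi/(1+g)$ we get $M(1+g)\ge1$, which gives both $\eta\le\xi$ and $r\le M$.

The inequality $\ln(1+v)\ge2v/(2+v)$ for $v\ge0$ gives $\eta\le x^2(e^x-\frac12)/(e^x-1)^2$. In the power series of
$$
\tfrac45(e^x-1)^2/x^2-(e^x-\tfrac12),
$$
the coefficient of $x^k$ for $k\ge4$ is $\frac45(2^{k+2}-2)/(k+2)!-1/k!>0$. The remaining terms sum to $\{x(x-2)^2+3x^2-10x+9\}/30>0$. Hence $\eta\le4/5$.

For concavity, let
$$
\beta=\sum_{k\ge1}\frac{q^{k-1}}{k(k+1)}\in(\tfrac12,1),\qquad\text{so that}\qquad xM=(e^x-1)K=1-q\beta .
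$$
Differentiating the last identity in $x$ gives $-\beta_x=(1-\beta)/(1-q)-\beta$. The series also shows that $-\beta_x\ge\beta-\frac12$. By (5),
$$
N:=r+r'=(1+g)(1-xM)=\phi\beta,\qquad -(\ln N)'=\frac{1+g}{\beta}-1-x .
$$
By the hyperbolic formula for $g$, we have $g_x\ge\frac12$. Since $1+g\ge\beta$, the $x$-derivative of $-(\ln N)'$ is
$$
\frac{g_x}{\beta}+\frac{(1+g)(-\beta_x)}{\beta^2}-1\ \ge\ \frac1{2\beta}+\frac{\beta-1/2}{\beta}-1=0 .
$$
Thus $N$ is log-concave in $y$. As $r$ is bounded, $r(y)=\int_0^\infty e^{-v}N(y-v)\,dv$, so $r/N$ is nondecreasing. Therefore $\rho'(M)=-r'/r=1-N/r$ is nondecreasing in $y$, and so nonincreasing in $M$. ∎

For the next four lemmas, fix the distribution function $\chi$ of a probability law on $(0,\infty)$, and put
$$
\sigma_\varepsilon(y)=\frac{\int\chi(S(y+t))\,m(y+t)w(t)^\varepsilon\,dt}{\int m(y+t)w(t)^\varepsilon\,dt}.
$$
Translating $y$ shifts the integrands and changes $w$ by a constant factor. Hence $\sigma_\varepsilon$ depends only on $d$.

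**Lemma A3.** *Both posteriors are proper for $y\in\mathcal Y$. The function $\sigma_\varepsilon$ is continuously differentiable, and*
$$
\frac{\partial\sigma_\varepsilon}{\partial d_k}=\int_0^\infty\omega(s)\sum_{i\le k}c_i(s)\,ds>0,\qquad 1\le k<n. \tag{A1}
$$
*Here $\omega(s)>0$ and $c(s)\in\mathbb R^n$ depend on $y$ only through $d$. For each $s$ there is $1\le j<n$ such that*
$$
\sum_i c_i=0,\qquad c_1\ge\dots\ge c_j>0\ge c_{j+1},\dots,c_n,\qquad c_n<0. \tag{A2}
$$

*Proof.* *Tails.* The arithmetic–geometric mean inequality gives
$$
m(y+t)\le\{nM(y_n+t)\}^{-n}, \tag{A3}
$$
which is $O(|t|^{-n})$ as $t\to-\infty$. In that tail $G$ is bounded. In the GE case $K(y)\ge-y$, so $w(t)=O(|t|)$ there.

For large positive $t$, evaluate all functions at $y+t$. Put $R=y_n-y_1$ and $I=\int_{y_1+t}^{y_n+t}g\ge Rg_1$. Once $h_1\le\frac12$, we have $1/M_1\le2g_1$ and $g_n\le g_1e^{I/2}$. Hence
$$
m\le M_1^{-n}\phi_n/\phi_1=M_1^{-n}e^{-I},\qquad Gm\le n2^ng_1^{n+1}e^{-Rg_1/2}. \tag{A4}
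$$
Since $g$ grows at least linearly and $w$ decreases, $\int(1+G)mw^\varepsilon\,dt$ converges locally uniformly on $\mathcal Y$. In particular, the posteriors are proper.

*Differentiability.* Let $y^s=y+t(s,y)$ be the translate with $S(y^s)=s$. Then $\partial_st=-1/\Phi$ and $\partial_{y_i}t=-\phi_i/\Phi$, both evaluated at $y^s$. The posterior density of $S(y+t)$ is proportional to
$$
f_\varepsilon(s;y)=\frac{m(y^s)}{\Phi(y^s)}\exp\left\{\varepsilon\int_1^s\frac{\kappa(v)}{\Phi(y^v)}\,dv\right\}.
$$
The logarithm of the first factor has $y_i$-derivative at most $G(y^s)$ in absolute value. For the exponent, use $\partial_{y_i}\{1/\Phi(y^v)\}=\partial_v\{(\phi_i/\Phi)(y^v)\}$ and integrate by parts. Since $\kappa$ is monotone and both $\kappa$ and $\phi_i/\Phi$ lie in $[0,1]$, its $y_i$-derivative is bounded by $2$ in absolute value. The locally uniform convergence above therefore permits differentiation under the integral in $s$, with continuous derivatives.

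*Signs.* We have
$$
\partial_s\ln f_\varepsilon=-\frac ns+D(y^s),\qquad D=\frac{G+\varepsilon\kappa(s)}{\Phi}-\frac{B}{\Phi^2}. \tag{A5}
$$
With $\kappa(s)$ held fixed, $\partial_{y_i}D=\phi_iA_i/\Phi^2$, where
$$
A_i=g_i'\left(\frac{\Phi}{\phi_i}-1\right)+g_i^2+g_i\left(G+\varepsilon\kappa(s)-\frac{2B}{\Phi}\right).
$$
As $\phi_i$ decreases and $g_i$ increases in $i$, Chebyshev's sum inequality gives $B/\Phi\le G/n\le G/2$. Since $g'$ is positive and nondecreasing, it follows that $A_1<\dots<A_n$.

Let $\bar A=\sum\phi_iA_i/\Phi$. The chain rule gives
$$
c_i(s):=-\partial_{y_i}\partial_s\ln f_\varepsilon=\phi_i(\bar A-A_i)/\Phi^2,
$$
evaluated at $y^s$. This vector satisfies (A2), and so
$$
\partial_{d_k}\partial_s\ln f_\varepsilon=\sum_{i\le k}c_i(s)>0. \tag{A6}
$$
Finally, $\partial_{d_k}\sigma_\varepsilon$ is the posterior covariance of $\chi(S)$ and $\partial_{d_k}\ln f_\varepsilon(S;y)$. Write this covariance using two independent copies of $S$ and apply Tonelli's theorem. This gives (A1) with $\omega(s)=\operatorname{Cov}(\chi(S),1\{S>s\})$, which is positive because $S$ has full support. ∎

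The weight mentioned in the Introduction is
$$
J_\varepsilon(y)=\sum_{k=1}^{n-1}\frac{\partial\sigma_\varepsilon}{\partial d_k}\,(M_k-M_{k+1}).
$$

**Lemma A4.** *The function $t\mapsto J_\varepsilon(y+t)$ is positive, bounded and strictly decreasing. For the GE distribution, $J_\varepsilon(y+t)/w(t)$ is nondecreasing.*

*Proof.* The coefficients $\partial\sigma_\varepsilon/\partial d_k$ are positive and do not depend on $t$. The first claim thus follows from Lemma A1.

For the second, (A1) and summation by parts give
$$
J_\varepsilon(y+t)=\int\omega(s)\sum_ic_i(s)M(y_i+t)\,ds .
$$
The same formula holds for $-\partial_tJ_\varepsilon$ with $r$ in place of $M$. It suffices to show that, at any point of $\mathcal Y$ and for any $c$ satisfying (A2),
$$
\sum c_i\rho(M_i)\le\kappa(S)\sum c_iM_i . \tag{A7}
$$

Normalize so that $\sum_{i\le j}c_i=1$, and put $M_+=\sum_{i\le j}c_iM_i$. Jensen's inequality gives $\sum_{i\le j}c_i\rho(M_i)\le\rho(M_+)$. For $i>j$ we have $M_i<M_+$, so concavity gives $\rho(M_i)\ge M_i\rho(M_+)/M_+$. Hence
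$$
\sum c_i\rho(M_i)\le\frac{\rho(M_+)}{M_+}\sum c_iM_i\le\min(1,1/M_+)\sum c_iM_i .
$$
The sequences $\max(c_i,0)$ and $M_i$ are both nonincreasing, and $\phi\le1$. Thus $M_+\ge n^{-1}\sum M_i\ge S/n$, which proves (A7). ∎

For $W$ in the ordered simplex $\{W_1>\dots>W_n>0,\ \sum W_i=1\}$ and $u\in\mathbb R$, define
$$
y_i(u,W)=K^{-1}(e^uW_i).
$$
This parametrizes $\mathcal Y$, with $S=e^u$.

**Lemma A5.** *For each $W$, the map $u\mapsto\sigma_\varepsilon(y(u,W))$ is an increasing bijection from $\mathbb R$ onto $(0,1)$, with derivative $J_\varepsilon$.*

*Proof.* Since $\partial_uy_i=-M_i$, the derivative is $J_\varepsilon>0$. The formula
$$
d_k=\int_{\ln W_{k+1}}^{\ln W_k}M\{K^{-1}(e^{u+v})\}\,dv
$$
shows that every spacing increases from $0$ to $\infty$. Fix $s_0>0$.

Let $u\to-\infty$, and translate so that $y_n=0$. For $t\ge0$,
$$
m(y+t)w(t)^\varepsilon\ge m(y+t)e^{-\varepsilon t}\longrightarrow\{nM(t)\}^{-n}e^{-\varepsilon t}.
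$$
The limit is not integrable, because $1/M>g\to\infty$, with $g(t)\ge e^t-1$ in the GE case. By Fatou's lemma, the normalizing constant tends to infinity.

Once $y_1\ge-1$, the event $S(y+t)\ge s_0$ forces $t\le1+K^{-1}(s_0/n)$. Its unnormalized mass stays bounded, by (A3) and, in the GE case, the bound $w(t)\le e\max(1,|t|)$. Thus $S\to0$ in posterior probability, and $\sigma_\varepsilon\to0$.

Now let $u\to\infty$. By (A6), $\int_0^{s_0}f_\varepsilon(s)\,ds/f_\varepsilon(s_0)$ decreases with $u$. On the other hand,
$$
D\ge\Phi^{-2}\sum_{i\ne l}g_i\phi_l\ge\frac{g_n}{n^2\phi_1}.
$$
For $s\in[s_0,s_0+1]$, the coordinate $y_1^s$ stays in a compact set, since $s/n\le K(y^s_1)\le s$. Hence $y_n^s\to\infty$ and $D(y^s)\to\infty$, uniformly on this interval. By (A5), $\int_{s_0}^{s_0+1}f_\varepsilon(s)\,ds/f_\varepsilon(s_0)\to\infty$. Thus $S\to\infty$ in posterior probability, and $\sigma_\varepsilon\to1$. ∎

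**Lemma A6.** *Let $W$ be uniform on the ordered simplex, and let $Z\sim\chi$ be independent of $W$. Put*
$$
p_\varepsilon(\gamma)=P\{\sigma_\varepsilon(y(\ln Z,W))\le\gamma\},\qquad
\tilde\sigma_\varepsilon(d)=\frac{\int\chi(S(y+t))\,(J_\varepsilon m)(y+t)\,dt}{\int(J_\varepsilon m)(y+t)\,dt}.
$$
*There is a probability measure $\mu_\varepsilon$ on the spacings under which $\sigma_\varepsilon$ is uniform on $(0,1)$ and, for every Borel set $A\subset(0,1)$,*
$$
\int_A\{p_\varepsilon(\gamma)-\gamma\}\,d\gamma=\int_{\{\sigma_\varepsilon\in A\}}(\tilde\sigma_\varepsilon-\sigma_\varepsilon)\,d\mu_\varepsilon . \tag{A8}
$$
*Consequently, any constant upper or lower bound for $\tilde\sigma_\varepsilon-\sigma_\varepsilon$ is also one for $p_\varepsilon(\gamma)-\gamma$, for every $\gamma$.*

*Proof.* Drop the index $\varepsilon$. By Lemma A5, there is a unique $s_\gamma(W)$ with $\sigma(y(\ln s_\gamma,W))=\gamma$, and
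$$
p(\gamma)=P\{Z\le s_\gamma(W)\}=E\,\chi(s_\gamma(W)).
$$
The substitution $K(y_i)=e^uW_i$ gives $m(y)\,dy=du\,dW_1\cdots dW_{n-1}$. The ordered simplex has volume $1/C_n$, where $C_n=n!(n-1)!$. For each $W$, change variables from $\gamma$ to $u$, using $d\gamma=J\,du$. This gives
$$
\int_Ap(\gamma)\,d\gamma=C_n\int_{\mathcal Y}1_A(\sigma)\,\chi(S)\,Jm\,dy,\qquad
\int_Ad\gamma=C_n\int_{\mathcal Y}1_A(\sigma)\,Jm\,dy .
$$
Let $\mu$ have Lebesgue density $C_n\int(Jm)(y+t)\,dt$ on the spacings, and integrate over translations first. The second identity says that $\sigma$ is uniform under $\mu$. The first then gives (A8).

Constant bounds pass to almost every $\gamma$ by (A8), and to every $\gamma$ because $p$ is monotone. ∎

**Lemma A7.** *For the GE distribution with $n\ge15$ and $y\in\mathcal Y$, we have $\sup_A|\Pi(A)-\Pi^*(A)|\le\sqrt{2/n}$.*

*Proof.* It suffices to compare the laws of $t$. Here primes on functions of $t$ are $t$-derivatives. Let $V(t)=-\ln m(y+t)$, and let $p\propto e^{-V}$ be the density under $\Pi$. Put
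$$
\nu=n/S,\qquad\kappa=\min(1,\nu),\qquad\tau=\min(1,2\nu).
$$
All three are nondecreasing in $t$. From $V'=G-\nu\Phi$ and (5),
$$
V''-\tau V'=\sum(1-\xi_i)+(1-\tau)G+\nu B+\tau\nu\Phi-\nu^2\Phi^2/n .
$$
Note that $\sum\xi_i=B+\Phi$ and $\Phi\le n$.

If $\nu<\frac12$, the right side is at least $\nu^2\{\sum(1-\xi_i)+B+\Phi\}=n\kappa^2$, and $\tau^2=4\kappa^2$.

If $\nu\ge\frac12$, then $\tau=1$. The Cauchy–Schwarz inequality gives $\Phi^2/S\le\sum\eta_i$. By Lemma A2, the right side is at least
$$
\sum(1-\xi_i)+\nu\sum(\xi_i-\eta_i)\ge\kappa\sum(1-\eta_i)\ge n\kappa/5 .
$$
For $\frac12\le\kappa\le1$ and $n\ge15$, we have $n\kappa/5-1\ge(n/5-1)\kappa^2$. In both cases, therefore,
$$
V''-\tau V'-\tau^2\ge(n/5-1)\kappa^2 .
$$

Let $L(t)=\exp(-\int_0^t\tau)$ and $\psi=-(Lp)'/p=L(V'+\tau)$. The function $\psi$ is locally Lipschitz, and almost everywhere
$$
\psi'/L=V''-\tau V'-\tau^2+\tau'\ge(n/5-1)\kappa^2>0. \tag{A9}
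$$
At $-\infty$ we have $L=O(t^2)$ and $p=O(|t|^{-n})$. At $+\infty$, $L$ is bounded and $p\to0$. So $Lp$ vanishes at both ends, and
$$
\int_v^\infty\psi p=-\int_{-\infty}^v\psi p=L(v)p(v).
$$
For a continuously differentiable $f\in L^2(p)$, the Cauchy–Schwarz inequality now gives a variance bound of the type studied by Cacoullos and Papathanasiou (1985):
$$
\begin{aligned}
\operatorname{Var}f&=\iint_{s<t}\{f(t)-f(s)\}^2p(s)p(t)\,ds\,dt\\
&\le\iint_{s<t}\{\psi(t)-\psi(s)\}\left(\int_s^t\frac{f'^2}{\psi'}\right)p(s)p(t)\,ds\,dt=E\left(\frac{Lf'^2}{\psi'}\right).
\end{aligned}
$$
Take $f=(w/Ew)^{1/2}$, so that $Ef^2=1$ and $f'^2=\kappa^2f^2/4$. By (A9), $\operatorname{Var}f\le5/\{4(n-5)\}\le2/n$. The total variation distance is
$$
\tfrac12E|f^2-1|\le\tfrac12\{E(f-1)^2\,E(f+1)^2\}^{1/2}=(\operatorname{Var}f)^{1/2}. \qquad∎
$$

**Proof of Theorems 2.1, 3.1 and 3.2.** Propriety is in Lemma A3. By scale equivariance, we may take the true parameter to be $(\alpha_0,1)$. Let $Y$ be the ordered log sample. Before ordering, the variables $K(\ln X_i)$ are independent exponentials with rate $\alpha_0$. Hence $Y=y(\ln Z,W)$, where $Z=T(1)$ is Gamma$(n,\alpha_0)$ and $W$ is uniform on the ordered simplex, independently of $Z$.

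A parameter lies below its posterior $\gamma$-quantile exactly when the posterior distribution function at the true value is at most $\gamma$. We identify that distribution function with $\sigma_\varepsilon(Y)$.

- For $\theta=\alpha$, let $\chi$ be the Gamma$(n,\alpha_0)$ distribution function. By (3), the posterior probability of $\alpha\le\alpha_0$ given $t$ is $\chi(S(Y+t))$. Its marginal posterior probability is therefore $\sigma_\varepsilon(Y)$.
- For $\theta=\lambda$, condition on $Z=s_0$ and let $\chi(s)=1\{s\ge s_0\}$. The event $\lambda\le1$ is the event $S(Y+t)\ge s_0$. Its posterior probability is again $\sigma_\varepsilon(Y)$.

In each case, the coverage of the $\gamma$-quantile as an upper limit is $p_\varepsilon(\gamma)$. In the second case this is the coverage conditional on $Z$.

Both $\chi(S(y+t))$ and $J_\varepsilon(y+t)$ are nonincreasing in $t$. The first is nonconstant and the second is strictly monotone, so their covariance under $\Pi$ is positive. This says that
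$$
\tilde\sigma_\varepsilon>\sigma_0. \tag{A10}
$$
Lemma A6 with $\varepsilon=0$ gives $p_0(\gamma)\ge\gamma$, and (A8) gives strict inequality for almost every $\gamma$. For $\theta=\lambda$, integrate over $s_0$, using Fubini's theorem for the strictness. This proves Theorem 2.1.

For the GE distribution with $n\ge3$, the ratio $J_\varepsilon/w$ is nondecreasing by Lemma A4. Its covariance with $\chi(S)$ under $\Pi^*$ is therefore nonpositive, so
$$
\tilde\sigma_\varepsilon\le\sigma_1. \tag{A11}
$$
Lemma A6 with $\varepsilon=1$ gives $p_1(\gamma)\le\gamma$. This proves Theorem 3.1.

For $n\ge15$, Lemma A7 gives $\sigma_1-\sigma_0\le\sqrt{2/n}$. With (A10) and (A11), this yields
$$
\tilde\sigma_0-\sigma_0\le\sqrt{2/n},\qquad \tilde\sigma_1-\sigma_1\ge-\sqrt{2/n}.
$$
Lemma A6 now proves Theorem 3.2. ∎

**Proof of Theorem 4.1.** Under $\pi_{a,b}$, the density of $t$ is proportional to
$$
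e^{(1-b)t}S(y+t)^{a-1}m(y+t), \tag{A12}
$$
and $\alpha$ given $t$ is Gamma$(n-a+1,S(y+t))$. Propriety for $n>a$ follows from (A3) and (A4). Take the true parameter to be $(\alpha_0,1)$. Write $Y_i=K^{-1}(E_i/\alpha_0)$, where $E_1>\dots>E_n$ are ordered standard exponentials that do not depend on $\alpha_0$.

*Part 1.* Let $\alpha_0\to0$. Since $K(y)-\max(-y,0)$ is bounded, $\alpha_0Y_i\to-E_i$. The density of $\zeta=\alpha_0t$ is proportional to $\alpha_0^{-n}m(Y+\zeta/\alpha_0)$. Choose $E_n<\zeta_0<\zeta_1<E_1$.

On $\zeta\le\zeta_0$, this function is eventually dominated by $(\zeta_1-\zeta)^{-n}$. It converges almost everywhere to
$$
1\{\zeta<E_n\}\Big(\sum E_i-n\zeta\Big)^{-n}.
$$
On $\zeta>\zeta_0$, put $x_i=\exp(Y_i+\zeta/\alpha_0)$. We have $1/M\le1+x$ and $e^{-x}\le\phi\le e^{-x/2}$. As $x_1/x_n\to0$, the first inequality in (A4), which holds for every $t$, eventually gives
$$
m\le e^{(n+1)x_1-x_n/2}\le e^{-x_n/4}.
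$$
Here $x_n\ge e^{c/\alpha_0}$ for some $c>0$, so this range contributes vanishing mass.

Put $U=\sum(E_i-E_n)$. The posterior law of $\alpha_0S$ thus converges to the law with density $(n-1)U^{n-1}v^{-n}$ on $v>U$. It follows that the posterior law of $\alpha/\alpha_0$ converges to Gamma$(n-1,U)$. Hence
$$
\Pi(\lambda\le1\mid\mathbf X)\to\left(\frac{U}{U+nE_n}\right)^{n-1},\qquad
\Pi(\alpha\le\alpha_0\mid\mathbf X)\to\Gamma_{n-1}(U),
$$
where $\Gamma_{n-1}$ is the Gamma$(n-1,1)$ distribution function. Now $U$ is Gamma$(n-1,1)$ and $nE_n$ is an independent standard exponential, so both limits are uniform on $(0,1)$. The coverage therefore tends to $\gamma$. By Theorem 2.1, this is its infimum.

*Part 2.* The factor $e^{(1-b)t}$ is increasing. It makes $t$ stochastically larger and $S(y+t)$ stochastically smaller. Hence it makes both $\lambda$ and $\alpha$ stochastically larger.

*Part 3.* Let $\alpha_0\to\infty$. Then $X_i/\ln\alpha_0\to1$ for every $i$. Apply (A12) to these rescaled data, whose log sample $y$ tends to $0$. Once $\max|y_i|\le1$, (A3) bounds (A12) by
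$$
e^{(1-b)t}\{nK(t-1)\}^{a-1}\{nM(t+1)\}^{-n}.
$$
This is $O(|t|^{a-1-n})$ at $-\infty$. Because $a>1$, it decays doubly exponentially at $+\infty$. It is therefore integrable.

By dominated convergence, the posterior of $(\alpha,\lambda\ln\alpha_0)$ converges to a fixed proper distribution. The upper limit for $\alpha$ stays bounded, and the upper limit for $\lambda$ tends to $0$. Since the true values are $\alpha_0\to\infty$ and $1$, both coverage probabilities tend to $0$. ∎
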